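# Beyond the Max-Norm: Sharp Convergence Thresholds for Asynchronous Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing is usually run asynchronously, while the conditions that are easiest to verify concern the synchronous update. Elidan, McGraw and Koller (2006) showed that a max-norm contraction converges under every schedule that revisits each message within a bounded number T of steps. We extend their theorem to all ℓ_p norms and determine how much contraction is needed. With p* = max{p, p/(p−1)}, the critical contraction factor is 1/(1 + Θ(log T/p*)), uniformly in p and T and for arbitrary nonlinear updates. The case p = ∞ is the original theorem. For Euclidean contractions the critical factor is (1 + o(1))π/(2 ln T), whereas arguments that use only the distance to the fixed point cannot pass T^(−1/2). For round-robin schedules we find the Euclidean threshold exactly: it is the reciprocal of the Lebesgue constant for interpolation at the T-th roots of unity. For round-robin belief propagation, T can be replaced by the maximum degree of the cluster graph.

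## 1 Introduction

Belief propagation (BP) and many related inference methods solve a system of fixed point equations by repeatedly recomputing messages. In practice each message is computed from the newest values available. A guarantee for the synchronous iteration is therefore most useful when it transfers to other schedules.

Elidan, McGraw and Koller (2006), building on Bertsekas (1983), gave such a transfer. If the synchronous map contracts the max-norm, every schedule with bounded gaps between updates converges (their Theorem 3.2), and round-robin propagation retains the synchronous rate bound (their Corollary 3.4). They single out the reliance on the max-norm as a limitation of their analysis.

Weighting the max-norm brings in the spectral radius condition of Mooij and Kappen (2007). However, any such condition charges a message for the sum of the absolute influences on it, and so ignores cancellation. A Euclidean bound does see cancellation. Converting a Euclidean contraction factor α into a max-norm factor costs √n for n messages, and yields convergence only when α < 1/√n.

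In this paper we show that the true cost is logarithmic in the length of the gaps. We first prove convergence, with a geometric rate, in every ℓ_p norm and under the scheduling assumption of Elidan et al. We then find the exact Euclidean threshold for round-robin propagation. When n messages are sent one at a time, it is about π/(2 ln n). We also show that, with a step size of order √(1−α)/log n, round-robin propagation converges for every Euclidean factor α < 1. Finally, one family of examples shows that the undamped thresholds are sharp.

The proofs measure the size of an entire trajectory by a weighted sum of distances between its states. The synchronous map shrinks each such distance. The schedule acts on each message separately, by sampling a sequence and holding its value until the next update. Everything thus reduces to bounding how much sampling and holding can enlarge a single sequence.

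## 2 Propagation as Fixed Point Iteration

Let M be a finite set of messages. Message m lies in a finite dimensional real normed space V_m, and V is the product of these spaces. For 1 ≤ p ≤ ∞, let ‖v‖_p be the ℓ_p norm of the vector (‖v_m‖)_{m∈M}. Weights on the messages can be absorbed into their norms. The *Euclidean case* is the one in which p = 2 and every message norm comes from an inner product. We put p* = max{p, p/(p−1)}, so that p* = ∞ when p is 1 or ∞.

Each message has an update function f_m : V → V_m, and f = (f_m) is the synchronous map. Throughout we assume that, for some 0 < α < 1,

$$\|f(v)-f(w)\|_p\le\alpha\|v-w\|_p\qquad\text{for all }v,w\in V. \tag{1}$$

Then f has a unique fixed point z. In all proofs we translate so that z = 0. No linearity, smoothness or monotonicity is assumed.

A *schedule* is a sequence of sets B_0, B_1, … ⊆ M. At step t we set v_m(t+1) = f_m(v(t)) for m ∈ B_t, and leave the other messages unchanged. Sequential propagation is the case |B_t| = 1.

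For BP on a cluster graph, the messages are indexed by directed edges, and one may take v_m to be a normalized log-message. The messages leaving a cluster depend only on those entering it. We use this extra structure in Section 4.

## 3 Asynchronous Propagation in ℓ_p Norms

### 3.1 Convergence under Schedules with Bounded Gaps

We keep the scheduling assumption of Elidan et al., with one bound for all messages.

**Assumption 3.1:** Each message is updated at least once in any T consecutive steps.

**Theorem 3.2:** *Suppose that Eq. (1) and Assumption 3.1 hold, and let*

$$\Gamma=1+\frac{20\log_2T}{p^*}.$$

*In the Euclidean case one may instead take Γ = (2/π) ln T + 5. If αΓ < 1, then from every starting point*

$$\|v(t)-z\|_p\le C\,(\alpha\Gamma)^{\lfloor t/T\rfloor}\,\|v(0)-z\|_p ,$$

*where C depends only on α, p and T.*

For p = ∞ we have Γ = 1. This recovers the max-norm convergence theorem, together with the rate α per round-robin sweep. The theorem holds for each schedule separately, so it also covers adaptively chosen schedules that satisfy Assumption 3.1.

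We begin the proof with a small-gain argument in the sense of Zames (1966). A *path* is a sequence u = (u_t) indexed by t ∈ ℤ. It is *finite* if only finitely many terms are nonzero. Order the entries (t, m) of a path in V by time, breaking ties by a fixed order on M. A map 𝓕 on paths is *causal with memory L* if 𝓕0 = 0 and (𝓕u)_{t,m} depends only on entries of u that precede (t, m) and have time at least t − L.

**Lemma 3.3:** *Let 𝓕 be causal with memory L. Let N be a seminorm on finite paths such that ‖u_{t+1} − u_t‖_p ≤ 2N(u) for all t, and N(𝓕u) ≤ qN(u), where q < 1. Suppose that the path x vanishes at negative times and that b = x − 𝓕x vanishes at times t ≥ L. Then, for t ≥ 0,*

$$\|x_{t+1}-x_t\|_p\le \frac{2N(b)}{1-q}\,q^{\lfloor t/L\rfloor}.$$

**Proof:** The path b also vanishes at negative times, so it is finite. Put u⁰ = 0 and u^{r+1} = b + 𝓕u^r. These paths are finite, vanish at negative times, and satisfy N(u^r) ≤ N(b)/(1−q). By causality and induction, u^r agrees with x in the first r entries from time 0 on.

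Since 𝓕x = x from time L on, induction also shows that 𝓕^k x = x from time kL on. Take k = ⌊t/L⌋. For large r, the finite path 𝓕^k u^r therefore agrees with x at times t and t+1. Its seminorm is at most q^k N(b)/(1−q). ∎

We now choose the seminorms. For a finite path y in any normed space and p < ∞, put

$$D_k(y)^p=\sum_t\|y_{t+k}-y_t\|^p .$$

A *gauge* is a seminorm of one of the two forms

$$N(y)^p=\sum_t\|y_t\|^p\qquad\text{or}\qquad N(y)^p=\sum_{k\ge1}K_kD_k(y)^p,$$

where the weights K_k are nonnegative and summable, and K_1 ≥ 2^{−p}. For p = ∞ we use N(y) = sup_t ‖y_t‖. Every gauge is shift invariant and satisfies ‖y_{t+1} − y_t‖ ≤ 2N(y). For a path u in V with component paths u_m, it also satisfies

$$N(u)=\big\|(N(u_m))_{m\in M}\big\|_p ,\qquad N(f\circ u)\le\alpha N(u). \tag{2}$$

The equality follows by exchanging sums, and the inequality by applying Eq. (1) to each term.

Call σ : ℤ → ℤ a *T-resampling* if it is nondecreasing and t − T < σ(t) ≤ t for all t. The main estimate is the following, which we prove in Sections 3.2 and 3.3.

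**Proposition 3.4:** *For each p and T there is a gauge N such that N(y∘σ) ≤ ΓN(y) for every finite path y and every T-resampling σ. Here Γ is as in Theorem 3.2, with the Euclidean value available for paths in an inner product space.*

**Proof of Theorem 3.2:** Let x_t = v(t) for t ≥ 0 and x_t = 0 for t < 0. Let σ_m(t) be the last step s ≤ t at which m is updated, regarding every negative time as an update step. This is a T-resampling. Define

$$(\mathcal Fu)_{t+1,m}=f_m(u_{\sigma_m(t)}).$$

This map is causal with memory T. Proposition 3.4, applied to each message, and Eq. (2) give N(𝓕u) ≤ αΓN(u).

Component m of b = x − 𝓕x equals v_m(0) from time 0 through the step at which m is first updated, and is zero at all other times. That step is at most T − 1. Hence N(b) ≤ C′‖v(0)‖_p, with C′ depending only on p and T, and Lemma 3.3 applies with q = αΓ.

It remains to pass from increments to errors. For t ≥ T,

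$$\|f_m(x_t)-x_{t+1,m}\|\le\sum_{s=t-T+1}^{t-1}\|f_m(x_{s+1})-f_m(x_s)\| .$$

Taking ℓ_p norms over m and using Eq. (1), we get

$$(1-\alpha)\|x_t\|_p\le\|x_t-f(x_t)\|_p\le\sum_{s=t-T+1}^{t}\|x_{s+1}-x_s\|_p .$$

Lemma 3.3 now gives the stated bound. For t < T, sum the increments from time 0. ∎

### 3.2 Resampling in General Norms

Let W_ℓ(y)^p be the supremum of Σ_j ‖y_{b_j} − y_{a_j}‖^p over all families of integer intervals [a_j, b_j] with disjoint interiors and lengths at most ℓ. As t runs through one residue class modulo k, the intervals [σ(t), σ(t+k)] form such a family with ℓ = k + T − 1. Therefore

$$D_k(y\circ\sigma)^p\le k\,W_{k+T-1}(y)^p. \tag{3}$$

**Proof of Proposition 3.4, general case:** We give two bounds and use the smaller.

If p ≥ 2, take the gauge of the first form. Each time has at most T preimages under σ, so resampling enlarges this gauge by a factor of at most T^{1/p}. If p ≤ 2, take N = D_1. The increments of y∘σ are sums of disjoint groups of at most T increments of y, so Hölder's inequality gives the factor T^{1−1/p}. In both cases the factor is T^{1/p*}. This settles p ∈ {1, ∞} and T = 1.

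For the second bound, put R = 2^{⌈p*⌉} and J = ⌈(log₂T)/p*⌉, so that R^J ≥ T. Define

$$N(y)^p=\sum_{k\in\mathcal K}\frac{D_k(y)^p}{k},\qquad
\mathcal K=\begin{cases}\{rR^j:1\le r<R,\ 0\le j<J\},&p\ge2,\\ \{R^j:0\le j<J\},&p<2.\end{cases}$$

With ℓ = 2R^J − 2, Eq. (3) gives N(y∘σ)^p ≤ |𝒦| W_ℓ(y)^p.

To bound W_ℓ, fix a family of intervals and draw τ uniformly from {0, …, R^J − 1}. A *cell of level j* is an interval between consecutive points of the grid G_j = τ + R^jℤ. An integer interval of length less than R^J is tiled by the maximal cells that it contains. These have levels below J, and those of each level can be grouped into at most two runs of at most R − 1 consecutive cells. An interval of length at most ℓ splits into two such intervals, and so is tiled by at most 4J runs. By Hölder's inequality,

$$\sum_j\|y_{b_j}-y_{a_j}\|^p\le(4J)^{p-1}S,$$

where S is the sum, over all runs, of the p-th power of the norm of the increment of y across the run. The runs have disjoint interiors.

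If p ≥ 2, we bound S by including every possible run:

$$S\le\sum_{j<J}\ \sum_{1\le r<R}\ \sum_{t\in G_j}\|y_{t+rR^j}-y_t\|^p .$$

A given t lies in G_j with probability R^{−j}, so the expectation of S is at most R·N(y)^p. Since |𝒦| ≤ JR and R ≤ 2^{p+1},

$$N(y\circ\sigma)^p\le J^p4^{p-1}R^2N(y)^p\le(16J)^pN(y)^p .$$

If p < 2, we split each run into its cells and obtain

$$S\le R^{p-1}\sum_{j<J}\sum_{t\in G_j}\|y_{t+R^j}-y_t\|^p .$$

The right side has expectation R^{p−1}N(y)^p. Since |𝒦| = J, the resampling factor is at most J(4R)^{1/p*} ≤ 16J.

Writing a = (log₂T)/p*, we have obtained the factor min{2^a, 16⌈a⌉}. For a ≤ 4, convexity gives 2^a ≤ 1 + 4a. For a ≥ 4 we have 16⌈a⌉ ≤ 20a. So the factor is at most 1 + 20a. ∎

### 3.3 Resampling in the Euclidean Norm

For a square summable path y in an inner product space, let ŷ(ξ) = Σ_t y_t e^{−itξ}. Define the *energy*

$$E(y)=\sum_{k\ge1}K_kD_k(y)^2=\frac1{2\pi}\int_0^{2\pi}2\sin(\xi/2)\,\|\hat y(\xi)\|^2\,d\xi,\qquad K_k=\frac{4}{\pi(4k^2-1)} . \tag{4}$$

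The two expressions agree by Parseval's identity and the Fourier series |sin(ξ/2)| = Σ_k K_k(1 − cos kξ). The first shows that √E is a gauge.

Since Σ_{k≥j} K_k = 2/(π(2j−1)), the indicator of ℓ consecutive integers has energy

$$h_\ell=2\sum_kK_k\min\{k,\ell\}=\frac4\pi\sum_{j=1}^{\ell}\frac1{2j-1}\le\frac2\pi\ln\ell+\frac4\pi .$$

**Lemma 3.5:** *Every finite path satisfies W_ℓ(y)² ≤ 2h_ℓE(y).*

**Proof:** Given a family of intervals, put c_j = y_{b_j} − y_{a_j} and u = Σ_j c_j 1_{(a_j, b_j]}. At most two of these indicators differ between any two given times. The first expression in Eq. (4) therefore gives E(u) ≤ 2h_ℓ Σ_j‖c_j‖². Since |1 − e^{−iξ}| = 2 sin(ξ/2), the second expression and Cauchy–Schwarz give

$$\sum_j\|c_j\|^2=\sum_t\langle y_t-y_{t-1},u_t\rangle\le\sqrt{E(y)E(u)} .$$

Combining the two inequalities proves the lemma. ∎

**Proof of Proposition 3.4, Euclidean case:** Let x = y∘σ. By Eq. (3) and Lemma 3.5, the lags k ≤ T contribute to E(x) at most

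$$\sum_{k\le T}kK_k\cdot2h_{2T}E(y)\le h_Th_{2T}E(y).$$

For the larger lags we compare x with y. Within a residue class modulo T, the intervals [σ(t), t] are disjoint. Hence

$$Q:=\sum_t\|x_t-y_t\|^2\le T\,W_T(y)^2\le2Th_TE(y).$$

We have D_k(x)² ≤ 2D_k(y)² + 8Q and Σ_{k>T}K_k ≤ 1/(πT). So the lags k > T contribute at most (2 + 16h_T/π)E(y). Finally, h_{2T} ≤ h_T + 2/π, and thus

$$E(x)\le\Big(h_T^2+\frac{18}{\pi}h_T+2\Big)E(y)\le(h_T+3)^2E(y).$$

As h_T + 3 ≤ (2/π) ln T + 5, the gauge √E has the required property. ∎

## 4 Round-Robin Propagation

A *round-robin schedule* repeats a fixed partition of M into batches B_0, …, B_{T−1}. For such schedules the Euclidean analysis can be made exact. The relevant constant is

$$\Lambda_d=\frac1d\sum_{k=1}^{d}\csc\frac{(2k-1)\pi}{2d}=\frac2\pi\ln d+O(1).$$

Its first values are Λ_1 = 1, Λ_2 = √2 and Λ_3 = 5/3.

Say that a round-robin schedule has *width at most d* if M can be partitioned into groups O_s with two properties. First, each group meets at most d batches. Second, there are pairwise disjoint sets I_s ⊆ M such that the updates in O_s depend only on the messages in I_s.

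A single group shows that the width is always at most T. For BP, let O_s and I_s be the messages leaving and entering cluster s. Then every round-robin schedule has width at most the maximum degree of the cluster graph. The width is 1 if each cluster sends all of its messages together.

**Theorem 4.1:** *In the Euclidean case, consider a round-robin schedule of width at most d. If αΛ_d < 1, then*

$$\|v(kT)-z\|_2\le C\,(\alpha\Lambda_d)^k\,\|v(0)-z\|_2 ,$$

*where C depends only on α and d.*

For 0 < ω < 2π, put ξ_k = (ω + 2πk)/d and

$$\lambda_d(\omega)=\frac{\sin(\omega/2)}{d}\sum_{k=0}^{d-1}\csc(\xi_k/2).$$

This is the Lebesgue function for interpolation at the d-th roots of unity. Its maximum is classical (Gronwall, 1921). We prove the facts that we need.

**Lemma 4.2:** *The value λ_d(ω) is nondecreasing in d. Moreover, 1 ≤ λ_d(ω) ≤ Λ_d and λ_d(ω) ≤ 1 + Λ_d sin(ω/2).*

**Proof:** Write ω = π(1 + 2η). Apply Euler's formula π csc(πa) = ∫_ℝ e^{as}/(1+e^s) ds, valid for 0 < a < 1, to each term. Rescaling the variable by d and summing the geometric series gives

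$$\lambda_d(\omega)=\int_0^\infty\frac{\tanh(rd/2)}{\tanh(r/2)}\,\mu_\eta(r)\,\mathrm dr,\qquad \mu_\eta(r)=\frac{\cos(\pi\eta)\cosh(\eta r)}{\pi\cosh(r/2)} .$$

Since λ_1 = 1, each μ_η is a probability density. Monotonicity in d and the lower bound follow. The ratio of hyperbolic tangents is nonincreasing in r, because its logarithmic derivative is d/sinh(rd) − 1/sinh r ≤ 0. The ratio μ_η/μ_0 is nondecreasing. By Chebyshev's integral inequality, the integral is largest at η = 0, where it equals Λ_d.

For the last bound, symmetry lets us assume that φ = ω/2 ≤ π/2. The term k = 0 of λ_d is at most 1. The sum Σ_{k=1}^{d−1} csc((φ + πk)/d) is even and convex in φ on (−π, π). It is therefore at most its value at π/2, which is at most dΛ_d. ∎

For square summable paths define two weighted energies,

$$E_d^{\pm}(u)=\frac1{2\pi}\int_0^{2\pi}2\sin(\omega/2)\,\lambda_d(\omega)^{\pm1}\|\hat u(\omega)\|^2\,\mathrm d\omega .$$

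**Lemma 4.3:** *Let r be an integer. If x_t = u_{⌊(t−r)/d⌋}, then E(x) = E_d^+(u). If u_k = y_{kd+r}, then E_d^−(u) ≤ E(y).*

**Proof:** By shift invariance, take r = 0. In the first case,

$$\|\hat x(\xi)\|=\|\hat u(\xi d)\|\,\frac{|\sin(\xi d/2)|}{\sin(\xi/2)} .$$

Split the integral in Eq. (4) into d equal parts and substitute ξ = ξ_k in the k-th part. The result is E_d^+(u).

In the second case, û(ω) = (1/d)Σ_k ŷ(ξ_k). Cauchy–Schwarz gives

$$\frac{\sin(\omega/2)}{\lambda_d(\omega)}\|\hat u(\omega)\|^2\le\frac1d\sum_{k=0}^{d-1}\sin(\xi_k/2)\,\|\hat y(\xi_k)\|^2 .$$

Integrating over ω proves the claim. ∎

**Proof of Theorem 4.1:** We now index paths by sweeps. Let (𝓕u)_{k,m} be f_m evaluated with input u_{k,i} for each message i in an earlier batch than m, and input u_{k−1,i} for every other message i. With messages ordered by batch, 𝓕 is causal with memory 1. It maps square summable paths to square summable paths. We claim that on such paths

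$$E_d^-(\mathcal Fu)\le\alpha^2E_d^+(u). \tag{5}$$

Fix a group O_s, and let j_0 < … < j_{e−1} be the batches it meets, where e ≤ d. For 0 ≤ r < e, let X_{ke+r} be the vector of inputs in I_s that batch j_r reads in sweep k. If r_i of the indices j_0, …, j_{e−1} are at most the batch index of message i, then

$$X_{t,i}=u_{\lfloor(t-r_i)/e\rfloor,\,i}.$$

For m ∈ O_s in batch j_r, we have (𝓕u)_{k,m} = f_m(X_{ke+r}). By Eq. (1), the map (f_m)_{m∈O_s} is α-Lipschitz as a function of the inputs in I_s. Lemma 4.3 and the first expression in Eq. (4) give

$$\sum_{m\in O_s}E_e^-((\mathcal Fu)_m)\le\sum_{m\in O_s}E(f_m\circ X)\le\alpha^2E(X)=\alpha^2\sum_{i\in I_s}E_e^+(u_i).$$

Since λ_e ≤ λ_d, we may replace e by d at both ends. Summing over s proves Eq. (5), as the sets I_s are disjoint.

Take N² = E_d^+. By Lemma 4.2, E ≤ E_d^+ ≤ Λ_d²E_d^−. Thus N bounds increments as Lemma 3.3 requires, and N(𝓕u) ≤ αΛ_dN(u).

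Let x_k = v(kT) for k ≥ 0, and x_k = 0 otherwise. Then b = x − 𝓕x is supported at time 0. Applying Eq. (1) to each group in each of its batches gives

$$\|(\mathcal Fx)_k-f(x_k)\|_2\le\alpha\sqrt d\,\|x_k-x_{k-1}\|_2 . \tag{6}$$

At k = 0 this shows that ‖b_0‖_2 ≤ (2 + √d)‖x_0‖_2. At k ≥ 1 it shows that (1−α)‖x_k‖_2 ≤ α√d ‖x_k − x_{k−1}‖_2. Lemma 3.3 completes the proof. ∎

Eq. (5) also tells us how much damping suffices when α is above the threshold. A damped update with step size θ replaces v_m by (1−θ)v_m + θf_m(v).

**Corollary 4.4:** *In the Euclidean case, damped round-robin propagation of width at most d converges to z from every starting point, provided that 0 < θ < 1 and*

$$\alpha^2\Big(1+\frac{\theta^2\Lambda_d^2}{4(1-\theta)}\Big)<1 .$$

*In particular, for every α < 1, the step size θ = min{1/2, √(1−α²)/Λ_d} suffices.*

**Proof:** Let (𝓖u)_k = θΣ_{j≥0}(1−θ)^j u_{k−j}, and let g be its Fourier multiplier. With s = sin(ω/2), Lemma 4.2 and Cauchy–Schwarz give

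$$\lambda_d(\omega)^2|g(\omega)|^2\le\frac{(1+\Lambda_ds)^2}{1+4(1-\theta)s^2/\theta^2}\le1+\frac{\theta^2\Lambda_d^2}{4(1-\theta)} .$$

By Eq. (5), the seminorm N = (E_d^+)^{1/2} satisfies N(𝓖𝓕u) ≤ qN(u) for some q < 1.

The damped run, indexed by sweeps and extended by zero, satisfies x_k = (1−θ)x_{k−1} + θ(𝓕x)_k for k ≥ 1. So b = x − 𝓖𝓕x vanishes at negative times and equals (1−θ)^k b_0 for k ≥ 0. The iterates u⁰ = 0, u^{r+1} = b + 𝓖𝓕u^r are square summable and obey N(u^r) ≤ N(b)/(1−q). By causality they converge entrywise to x.

Fatou's lemma now gives Σ_k‖x_k − x_{k−1}‖² < ∞. The recursion then implies (𝓕x)_k − x_k → 0, and Eq. (6) gives f(x_k) − x_k → 0. Hence x_k → 0. Each state within a sweep is made of components of two consecutive x_k, so the whole run converges. ∎

**Example 4.5:** Take a d-regular cluster graph with one real variable on each edge, where d − 1 is a prime congruent to 1 modulo 4. Paley's construction gives a symmetric orthogonal d × d matrix P with zero diagonal and off-diagonal entries ±1/√(d−1). Give each cluster the centered Gaussian factor with precision matrix (I + αP)^{−1} − I/2.

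Suppose that the messages entering a cluster are exp(−x_j²/4 + h_jx_j). Its belief then has covariance I + αP and mean (I + αP)h. The outgoing sum-product messages therefore have the same form, with parameter vector αPh. On these parameters, synchronous BP has Euclidean factor α.

The matrix of absolute influences has all row sums equal to α√(d−1), so this is also its spectral radius. No weighted max-norm is contracted once α ≥ 1/√(d−1). Theorem 4.1 nevertheless gives convergence for every round-robin order, on a graph of any size, as long as α < 1/Λ_d ∼ π/(2 ln d). ∎

## 5 Sharpness of the Thresholds

A single matrix, a finite version of the Hilbert transform, shows that the thresholds in Theorems 3.2 and 4.1 are sharp.

**Theorem 5.1:** *There is an absolute constant c > 0 with the following property. For every T ≥ 2, there is a linear map A on T scalar messages for which sequential round-robin propagation fails to converge, although*

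$$\|A\|_{2\to2}=\frac1{\Lambda_T}\qquad\text{and}\qquad\|A\|_{p\to p}\le\Big(1+\frac{c\ln T}{p^*}\Big)^{-1}\quad\text{for all }1\le p\le\infty .$$

**Proof:** Let A = H/Λ_T, where

$$H_{jk}=\frac1{T\sin\big(\pi(j-k-\tfrac12)/T\big)}=\frac{(-1)^{j-k+1}}{T}\sum_{r=0}^{T-1}e^{\,i\pi(j-k-1/2)(2r+1-T)/T}$$

for 1 ≤ j, k ≤ T. The second expression writes H as a product of unitary diagonal matrices and unitary Fourier matrices. So H is orthogonal, which gives the Euclidean norm of A.

The entries of A are positive for k < j and negative for k ≥ j. In every row and column, their absolute values sum to 1. Start from (−1, …, −1) and update in the order 1, …, T. By induction, message j reads +1 from each k < j and −1 from each k ≥ j, and so becomes +1. Each sweep thus negates the state, and the run does not converge.

Write a_p = ‖A‖_{p→p}. The row and column sums give a_1 = a_∞ = 1. We use the fact that convolution with 1/(πk), k ≠ 0, has norm cot(π/(2p*)) ≤ p* on ℓ_p(ℤ) for 1 < p < ∞ (Bañuelos and Kwaśnicki, 2019). The kernel 1/(π(k − ½)) differs from this one by a summable sequence, so its convolution norm is O(p*). Now

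$$\frac1{\sin\pi s}-\frac1\pi\Big(\frac1s-\frac1{s-1}-\frac1{s+1}\Big)$$

is bounded on (−1, 1). Hence H is a signed sum of three submatrices of the latter convolution, plus a matrix with entries O(1/T). It follows that a_p ≤ C_0p*/Λ_T for an absolute constant C_0.

Put ρ = max{2, Λ_T/(2C_0)}, so that ρ = Ω(ln T). If p* < ρ, then 1/a_p ≥ 2ρ/p* ≥ 1 + ρ/p*. If p* = ρ, then a_p ≤ 2^{−1/2}; when ρ = 2 this uses Λ_T ≥ √2. If p* ≥ ρ, Riesz–Thorin interpolation with the endpoint 1 or ∞ therefore gives

$$1/a_p\ge2^{\rho/(2p^*)}\ge1+\frac{\rho\ln2}{2p^*}.\qquad∎$$

Call the *threshold* of a class of schedules the supremum of the factors α for which every map satisfying Eq. (1) converges under every schedule in the class. Theorems 3.2, 4.1 and 5.1 together give the following.

**Corollary 5.2:** *Under Assumption 3.1, the ℓ_p threshold is 1/(1 + Θ(log T/p\*)), with absolute implied constants, and the Euclidean threshold is 1/((2/π) ln T + O(1)). For round-robin schedules with T batches, convergence holds for all Euclidean α-contractions if and only if α < 1/Λ_T.*

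It is essential that Eq. (1) compares arbitrary pairs of points. The oscillating run above visits 2T distinct sign vectors. Define f at each of them to be the signed unit vector that produces the next update, and set f = 0 elsewhere. The run still oscillates, and yet ‖f(v)‖_p ≤ T^{−1/p}‖v‖_p everywhere. An analysis that uses only contraction toward the fixed point, as the usual max-norm proof does, therefore cannot pass T^{−1/p}.

## 6 Discussion and Future Work

We have placed the max-norm theorem of Elidan et al. at one end of a scale of convergence theorems. The threshold is independent of T exactly when p is 1 or ∞. For every other p, its reciprocal grows logarithmically in T. In the Euclidean round-robin case, nonlinear maps have exactly the same threshold as linear ones.

The classical theory of Chazan and Miranker (1969) and Bertsekas (1983) lets an update combine inputs taken from different past states. In that model, a weighted max-norm contraction is necessary for linear iterations. We can go further because in message passing each update reads the current state. Feyzmahdavian and Johansson (2021) give refined rates with delays under max-norm hypotheses. Other asynchronous analyses use random choices of coordinates, as do Peng et al. (2016) for nonexpansive maps and Carson and Ma (2026) for linear systems. For cyclic nonlinear iterations, Chow, Wu and Yin (2017) use small step sizes, and Song and Diakonikolas (2023) work with an order-dependent Lipschitz constant that they bound by √T times the Euclidean one.

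The closest earlier results concern matrices. Triangular truncation can increase an operator norm by a logarithmic factor (Kwapień and Pełczyński, 1970), and Oswald (1994) used this in the analysis of successive over-relaxation. Mathias (1993) computed the norms of circulant-type Hadamard multipliers, among which Λ_T appears for the triangular sign pattern. The Euclidean example of Section 5 comes from this line of work, and we do not claim the constant itself as new. Our contribution is the convergence theory for nonlinear maps and irregular schedules, for which we know of no earlier logarithmic threshold. Two of the techniques also have precedents. Summing two-point inequalities with nonnegative weights is the idea behind the multipliers of Zames and Falb (1968). The estimate in Section 3.2 is a chaining argument of Rademacher–Menshov type, related to the variation embedding of Friz and Victoir (2006).

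Several questions remain. For irregular Euclidean schedules, our bounds on the reciprocal threshold differ by an additive constant, and we do not know whether Λ_T is exact there as well. We have shown that the thresholds are sharp, but not that the rates below them or the damping bound are. Finally, the divergent example is a general fixed point system. Sum-product updates have further structure, and may tolerate a larger contraction factor.

## References

- R. Bañuelos and M. Kwaśnicki (2019). On the ℓ^p-norm of the discrete Hilbert transform. *Duke Math. J.* 168.
- D. Bertsekas (1983). Distributed asynchronous computation of fixed points. *Math. Programming* 27.
- E. Carson and Y. Ma (2026). Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605.
- D. Chazan and W. Miranker (1969). Chaotic relaxation. *Linear Algebra Appl.* 2.
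- Y. T. Chow, T. Wu and W. Yin (2017). Cyclic coordinate-update algorithms for fixed-point problems. *SIAM J. Sci. Comput.* 39.
- G. Elidan, I. McGraw and D. Koller (2006). Residual belief propagation: informed scheduling for asynchronous message passing. *UAI*. arXiv:1206.6837.
- H. R. Feyzmahdavian and M. Johansson (2021). Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522.
- P. Friz and N. Victoir (2006). A variation embedding theorem and applications. *J. Funct. Anal.* 239.
- T. H. Gronwall (1921). A sequence of polynomials connected with the n-th roots of unity. *Bull. Amer. Math. Soc.* 27.
- S. Kwapień and A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- R. Mathias (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14.
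- J. Mooij and H. Kappen (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inform. Theory* 53.
- P. Oswald (1994). On the convergence rate of SOR: a worst case estimate. *Computing* 52.
- Z. Peng, Y. Xu, M. Yan and W. Yin (2016). ARock: an algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.* 38.
- C. Song and J. Diakonikolas (2023). Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.* 33.
- G. Zames (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control* 11.
- G. Zames and P. Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.
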